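# Logarithmic Regret for Adversarial Nonlinear Control: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when logarithmic regret is possible in online control of a known, smooth, incrementally stabilizable nonlinear system with adversarial disturbances. For quadratic tracking costs with targets of norm at most $r$, every such system has a critical radius $r_c$. If $r<r_c$, a deterministic controller has regret $O(\log N)$ against any $N$ policies, uniformly in the horizon $T$. If $r>r_c$, deterministic controllers suffer linear regret against two policies, and the optimal randomized regret is $\Theta(\sqrt{T\log N})$. The radius is characterized by a dissipation inequality on three copies of the system, and a solution of this inequality yields an explicit algorithm. The same threshold holds for other cost classes, including nonconvex ones.

## 1 Introduction

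A controller that learns online should do nearly as well as the best available design, whatever disturbances occur. For known linear systems the price of this guarantee is small. Foster and Simchowitz (2020) obtained polylogarithmic regret for quadratic costs and arbitrary bounded disturbances, and asked whether their framework reaches more general losses and dynamical systems.

For nonlinear systems, linearization does not answer the question. If linearization errors are treated as disturbances, then each benchmark policy is evaluated on the learner's errors instead of its own.

We study the nonlinear problem directly. The state evolves as
$$x_{t+1}=f_{w_t}(x_t,u_t),$$
where $f$ is known and an adversary chooses $w_t$. Our leading example of a cost is the tracking cost
$$\|h(x_t,u_t)-a_t\|^2,\qquad \|a_t\|\le r, \tag{1}$$
where $h$ is a known output map and the target $a_t$ is also adversarial. Regret compares the learner's total cost with that of the best of $N$ benchmark policies, each evaluated on its own trajectory.

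**Fast rates without convexity.** In a linear system, the average of two trajectories is a trajectory, and a strongly convex cost rewards the learner for playing it. In a nonlinear system the average is usually infeasible, and the total cost is usually nonconvex in the inputs. Switching rarely between policies still gives regret $O(\sqrt{T\log N})$. We identify when one can do better.

### 1.1 Contributions

**Theorem 1 (informal).** *Every smooth, incrementally stabilizable system has a critical radius $r_c\in[0,\infty]$ such that the minimax regret for the costs (1) is as follows.*

| | deterministic learner | randomized learner |
|---|---|---|
| $r<r_c$ | $O(\log N)$ | $O(\log N)$ |
| $r>r_c$ | $\Theta(T)$ | $\Theta(\sqrt{T\log N})$ |

Thus no intermediate rate occurs, except possibly at one value of $r$. Linear systems with linear outputs have $r_c=\infty$. The radius is finite whenever the equilibrium outputs form a nonconvex set, as they do for a pendulum.

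**An exact criterion.** The threshold is decided by one question: given two controllers, can a third always pay at most the average of their costs, up to a constant? We express this as a dissipation inequality, and call a solution a *midpoint certificate*. The inequality involves neither the horizon nor the policy class.

**General costs.** Theorem 2 relates certificates to regret for every family of Lipschitz, weakly convex costs. It gives the same threshold for strongly convex costs and for neighborhoods of arbitrary smooth nonconvex costs.

**An algorithm.** Below the threshold, a certificate gives an explicit deterministic algorithm with regret $O(\log N\log T)$. The horizon-free bound $O(\log N)$ is proved by a minimax argument.

### 1.2 Our approach: Ties in stochastic control

Give the disturbances an arbitrary known law. A policy's excess expected cost is then the sum of its expected advantages relative to the optimal policy. Foster and Simchowitz exploit the fact that advantages in linear-quadratic control are exact quadratics. We ask whether a weak form of this survives: must two nearly optimal policies have nearby trajectories? The *defect* measures the worst failure of this property over all laws.

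Stochastic control problems can be concatenated at bounded cost, so the defect is either at most an explicit constant or linear in $T$. In the first case we prove an exponential inequality, which gives logarithmic regret by duality. In the second case a small change of the costs creates two exactly optimal policies that differ on a constant fraction of rounds. Random perturbations then force $\sqrt T$ regret.

### 1.3 Related work

**Linear control.** Agarwal et al. (2019) introduced regret minimization with adversarial disturbances and obtained $\tilde O(\sqrt T)$ regret. Simchowitz (2020) extended the polylogarithmic rate of Foster and Simchowitz to changing strongly convex costs and partial observation. The closest upper bound to ours is due to Xu (2026), who obtains $O(\log N)$ regret against general policies in linear systems with strongly convex costs. There, the gain from averaging trajectories pays for both learning and movement, building on van der Hoeven et al. (2022). Section 2.2 uses the same accounting.

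**Nonlinear control.** Bhatia and Sridharan (2020) give sufficient conditions for learnability with general dynamics. Emek et al. (2020) reduce problems in which policies can be followed at bounded cost to learning with switching costs, and our $\sqrt{T\log N}$ upper bound is this known reduction. Nakamura et al. (2026) also use experts to control known nonlinear systems. Lin et al. (2023) obtain $\sqrt T$ regret for convex surrogate costs and local regret otherwise. Wang et al. (2025) obtain logarithmic regret in a different setting, with unknown dynamics and stochastic noise. We know of no earlier characterization of fast rates for nonlinear systems with adversarial disturbances.

**Learning without states.** For prediction with expert advice, horizon-free regret is governed by mixability (Vovk, 1998). Haussler et al. (1998) separate the $\log N$ and $\sqrt{T\log N}$ regimes for regular losses, and Kalnishkan and Vyugin (2008) relate sublinear deterministic regret to convexity of the set of superpredictions. In statistical learning, Mendelson (2008a,b) connects slow rates with non-unique minimizers, and van Erven et al. (2015) connect quadratic growth, exponential inequalities and mixability. We use these ideas. The added difficulty in control is that a decision is an entire causal policy, and every constant must be independent of its length.

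### 1.4 Preliminaries

**Problems and regret.** Let $X$ and $U$ be compact convex subsets of Euclidean spaces, and write $z=(x,u)\in Z=X\times U$. A *problem* $\mathcal P$ is a nonempty family of pairs $(f_w,c_w)$, with dynamics $f_w:Z\to X$ and cost $c_w:Z\to\mathbb R$. The learner and $N\ge2$ benchmarks start at $x_1$. In each round $t$:

1. The benchmarks announce inputs $u_t^1,\dots,u_t^N\in U$.
2. The learner chooses $u_t\in U$.
3. The disturbance $w_t$ is revealed. Each participant pays $c_{w_t}$ and moves by $f_{w_t}$, evaluated at its own state and input.

Let $J_t$ and $J^i_t$ be the cumulative costs, and omit the subscript when $t=T$. The regret is $J-\min_iJ^i$. An *instance* is a sequence of announced inputs and disturbances.

We write $R_T^{\rm det}(N)$ and $R_T^{\rm rand}(N)$ for the minimax regret of deterministic and randomized learners over instances fixed in advance, in expectation for the latter. Deterministic upper bounds also hold against adaptive adversaries. Known causal policies can be simulated, so the upper bounds apply to any $N$ of them. Appendix B.3 shows that the lower bounds of Theorem 1 also hold for policies known in advance.

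**Assumption 1 (Regularity).** Each $f_w$ is $L$-Lipschitz and has a $\beta$-Lipschitz derivative. Each $c_w$ is $G$-Lipschitz, and $c_w+\frac\lambda2\|\cdot\|^2$ is convex. Here $\lambda\in\mathbb R$.

**Assumption 2 (Incremental stabilizability).** There is a feedback law $k:X\times Z\to U$ with the following property. For every trajectory $(z'_t)$ and every initial state, the trajectory generated by $u_t=k(x_t,z'_t)$ under the same disturbances satisfies
$$\sum_t\|z_t-z'_t\|\le\Lambda\|x_1-x_1'\|.$$
We say that $(z_t)$ *follows* $(z_t')$.

Both assumptions are in force throughout. The second is a discrete-time version of the property certified by control contraction metrics (Manchester and Slotine, 2017). For a contracting system, $k$ can simply copy the input.

**Outputs.** Fix a map $h:Z\to\mathbb R^m$ with $\beta_h$-Lipschitz derivative such that
$$\|h(z)\|\le D,\qquad \|z-z'\|\le\|h(z)-h(z')\|\le H\|z-z'\|.$$
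We write $y=h(z)$. The reader may take $h$ to be the identity. Other choices accommodate weight matrices, or a physical input $k_0(x)+u$ that includes a stabilizing feedback $k_0$.

Given a family of dynamics, the *tracking problem* $\mathcal P_r$ has disturbances $(w,a)$ and costs (1). It satisfies Assumption 1 with $G=2H(r+D)$ and $\lambda=2\beta_h(r+D)$.

**Restarting.** Put
$$\ell=\Lambda(G+6DH),\qquad B=2D\ell .$$
A causal rule designed for initial state $x'$ can be *restarted* from $x$: simulate it from $x'$ and follow the simulation. If the stage costs are $(G+6DH)$-Lipschitz, this changes their sum by at most $\ell\|x-x'\|\le B$.

**Additional notation.** The notation $O_\star$ hides a polynomial in $G,L,\beta,|\lambda|,\Lambda,H,D$, with no further dependence on dimension. Constants in $O$, $\Omega$ and $\Theta$ may depend on the problem, but not on $T$ or $N$. We take $T\ge2$.

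### 1.5 Organization

Section 2 states the main results and analyzes the algorithm. Section 3 proves the general characterization. Section 4 locates the threshold and treats state-feedback benchmarks. The remaining proofs are in the appendices.

## 2 The midpoint tree: Logarithmic regret for nonlinear control

**Definition 1 (Midpoint certificate).** A *certificate* for $\mathcal P$ is a Lipschitz function $S:X^3\to\mathbb R$ together with a map $\mathsf{mid}:X\times Z^2\to U$, such that for all $x,z^1,z^2,w$, the point $z=(x,\mathsf{mid}(x,z^1,z^2))$ satisfies
$$c_w(z)-\tfrac12c_w(z^1)-\tfrac12c_w(z^2)\le S(x,x^1,x^2)-S\big(f_w(z),f_w(z^1),f_w(z^2)\big). \tag{2}$$

This is a dissipation inequality in the sense of Willems (1972), and a causal version of the convexlike property of Fan (1953).

**Theorem 1 (Sharp threshold).** *Let $r_c=\sup\{r\ge0:\mathcal P_r\text{ has a certificate}\}$, with $\sup\emptyset=0$. Then $\mathcal P_r$ satisfies the following.*

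1. *If $r<r_c$ and $\delta=\min\{1,r_c-r\}$, then for all $T$ and $N$,*
$$R^{\rm rand}_T(N)\le R^{\rm det}_T(N)\le O_\star\big(\delta^{-1}\log N+\delta^{-2}\big).$$
2. *If $r>r_c$, there is a constant $C$ such that for all $N\ge2$ and $T\ge C\log N$,*
$$R^{\rm det}_T(N)=\Theta(T),\qquad R^{\rm rand}_T(N)=\Theta\big(\sqrt{T\log N}\big).$$

For general costs, the analogue of increasing $r$ is removing a little curvature.

**Definition 2 (Softening).** For $\varepsilon\in[0,1]$, the problem $\mathcal P^\varepsilon$ has disturbances $(w,\zeta)$ with $\|\zeta\|\le2D$, dynamics $f_w$, and costs $c_w(z)-\varepsilon\|h(z)-\zeta\|^2$.

The softened costs are $(G+6DH)$-Lipschitz and weakly convex.

**Theorem 2 (General costs).** *Let $\mathcal P$ be any problem and let $\varepsilon\in(0,1]$.*

- *(a) If $\mathcal P$ has a certificate, then $R^{\rm det}_T(N)=O_\star(\sqrt T\log N)$. Otherwise $R_T^{\rm det}(2)=\Omega(T)$.*
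- *(b) If $\mathcal P^\varepsilon$ has a certificate, then $\mathcal P$ has $R^{\rm det}_T(N)=O_\star(\varepsilon^{-1}\log N+\varepsilon^{-2})$.*
- *(c) If $\mathcal P$ has no certificate, then $\mathcal P^\varepsilon$ has $R^{\rm rand}_T(N)=\Omega(\sqrt{T\log N})$ for $T\ge C\log N$, with constants depending on $\mathcal P$ and $\varepsilon$.*
- *(d) In all cases, $R^{\rm rand}_T(N)=O_\star(\sqrt{T\log N})$.*

### 2.1 Midpoint certificates

Let $M_T$ be the minimax value of $J-\frac12(J^1+J^2)$ for deterministic learners and two benchmarks. Clearly $M_T\le R^{\rm det}_T(2)$.

**Lemma 2.1.** *Exactly one of the following holds.*

- *(i) $\sup_TM_T<\infty$, and $\mathcal P$ has a certificate in which $S$ is $G\Lambda$-Lipschitz in each argument.*
- *(ii) $M_T=\Omega(T)$, and $\mathcal P$ has no certificate.*

The proof, in Appendix B.1, constructs $S$ by value iteration.

Sometimes a certificate is available in closed form. Suppose that $f_w$ is a $\gamma$-contraction in $x$, that $c_w$ is $\alpha$-strongly convex, and that $G\beta\le\alpha(1-\gamma)$. Put $e=\|x-\frac12(x^1+x^2)\|$ and $d=\|z^1-z^2\|$, and take
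$$\mathsf{mid}=\tfrac12(u^1+u^2),\qquad S=\frac{Ge}{1-\gamma}.$$
The left side of (2) is at most $Ge-\alpha d^2/8$, and the next value of $e$ is at most $\gamma e+\beta d^2/8$. Hence (2) holds.

### 2.2 From midpoints to regret

A certificate combines two controllers with equal weights. To obtain weights that change gradually, we arrange many copies of it in a tree.

> **Algorithm 1 (Midpoint tree, two benchmarks).**
> The parameters are a certificate for $\mathcal P^\varepsilon$ and a rate $\eta$. Take a complete binary tree of depth $n=\lceil\log_2T\rceil$. Each internal node simulates a copy of the system from $x_1$. In round $t$:
>
> 1. Set $p_t=e^{-\eta J^1_{t-1}}/(e^{-\eta J^1_{t-1}}+e^{-\eta J^2_{t-1}})$ and $q_t=2^{-n}\lfloor2^np_t\rfloor$.
> 2. Place $z_t^1$ at the leftmost $2^nq_t$ leaves and $z_t^2$ at the others.
> 3. From the bottom up, a node with state $x$ whose children hold $z',z''$ selects the input $\mathsf{mid}(x,z',z'')$.
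> 4. Play the root's input, observe $w_t$, and advance every copy.

For $N$ benchmarks, combine copies of Algorithm 1 in a balanced tournament. Each copy acts as a benchmark for the copy above it.

**Theorem 3.** *Suppose $\mathcal P^\varepsilon$ has a certificate, chosen by Lemma 2.1 to be $\ell$-Lipschitz in each argument. For suitable $\eta$, the tournament has regret $O_\star(\varepsilon^{-1}\log T\log N)$ on $\mathcal P$ if $\varepsilon>0$, and $O_\star(\sqrt T\log N)$ if $\varepsilon=0$. It evaluates $\mathsf{mid}$ at most $2NT$ times per round.*

**Proof.** Regrets add along the $\lceil\log_2N\rceil$ levels of the tournament, so take $N=2$. Write $c_t=c_{w_t}$ and $d_t=\|z_t^1-z_t^2\|\le2D$.

Consider a node holding $z$, with children holding $z',z''$. Applying (2) for $\mathcal P^\varepsilon$ with $\zeta=h(z)$ gives
$$c_t(z)\le\tfrac12\big(c_t(z')-\varepsilon\|z'-z\|^2\big)+\tfrac12\big(c_t(z'')-\varepsilon\|z''-z\|^2\big)+S-S^+,$$
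where $S$ and $S^+$ are the node's storage values before and after the step.

Multiply by $2^{-\text{depth}}$ and sum over internal nodes. The costs of internal nodes other than the root cancel. The squared distances add up to the expected sum of squared edge lengths along the path to a uniformly random leaf. By Cauchy–Schwarz, this is at least
$$\tfrac1n\,\mathbb E\|z^{\rm leaf}-z^{\rm root}\|^2\ge\tfrac1nq_t(1-q_t)d_t^2 .$$
Let $\Phi_t$ and $\Phi_t^+$ be the weighted sums of $S$ and $S^+$. We obtain
$$c_t(z_t)\le q_tc_t(z_t^1)+(1-q_t)c_t(z_t^2)-\tfrac\varepsilon nq_t(1-q_t)d_t^2+\Phi_t-\Phi_t^+. \tag{3}$$

Between rounds, $2^n|q_{t+1}-q_t|$ leaves change benchmark, and the parent of each has weight $2^{1-n}$. Hence
$$\Phi_{t+1}-\Phi_t^+\le2\ell Ld_t|q_{t+1}-q_t|.$$
The weights sum to $n$ and $S$ oscillates by at most $3B$, so $\Phi_1-\Phi_{T+1}\le3Bn$. Since $|q_t-p_t|\le1/T$, replacing $q$ by $p$ in these bounds costs $O_\star(1)$ in total.

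Let $\eta\le1/(2GD)$. The log-odds of $p_t$ change by at most $\eta Gd_t\le1$ in round $t$, so
$$|p_{t+1}-p_t|\le p_t(1-p_t)(e^{\eta Gd_t}-1)\le2\eta Gd_t\,p_t(1-p_t).$$
The usual analysis of exponential weights, using $e^s\le1+s+s^2$ for $|s|\le1$, gives
$$\sum_t\big[p_tc_t(z_t^1)+(1-p_t)c_t(z_t^2)\big]-\min_iJ^i\le\frac{\log2}\eta+\eta G^2\sum_tp_t(1-p_t)d_t^2 .$$
Summing (3), the regret is at most
$$\frac{\log2}\eta+3Bn+O_\star(1)+\Big(\eta G(G+4\ell L)-\frac\varepsilon n\Big)\sum_tp_t(1-p_t)d_t^2 .$$
For $\varepsilon>0$, take $\eta=\min\{\varepsilon/(nG(G+4\ell L)),\,1/(2GD)\}$. For $\varepsilon=0$, take $\eta=1/(2GD\sqrt T)$. ∎

### 2.3 Deriving the threshold

**Proof of Theorem 1, given Theorem 2.** Up to a term that does not depend on $y$,
$$\|y-a\|^2-\varepsilon\|y-\zeta\|^2=(1-\varepsilon)\Big\|y-\frac{a-\varepsilon\zeta}{1-\varepsilon}\Big\|^2. \tag{4}$$
Given $r_1<r_2$, put $\varepsilon=(r_2-r_1)/(r_2+2D)$. If $\|a\|\le r_1$ and $\|\zeta\|\le2D$, the new target in (4) has norm at most $r_2$. So $\mathcal P_{r_1}^\varepsilon$ is a subproblem of $\mathcal P_{r_2}$, up to additive constants and the common factor $1-\varepsilon$. Certificates and learners pass to subproblems.

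If $r<r_c$, take $r_1=r$ and $r_2=r+\delta/2$, and apply Theorem 2(b).

If $r>r_c$, the deterministic rate follows from (a) and the trivial bound $2GDT$. For the randomized rate, take $r_1\in(r_c,r)$ and $r_2=r$, and apply (c) and (d). ∎

This proof uses only that $\mathcal P_{r_1}^\varepsilon$ embeds in $\mathcal P_{r_2}$ for some $\varepsilon>0$, so it covers other cost classes.

**Corollary 2.2.** *The threshold of Theorem 1, with bound $O(\log N)$ in part 1, also holds for each of these families of costs:*

- *all $1$-strongly convex, $r$-Lipschitz costs, over the range of $r$ where such costs exist;*
- *all costs $c_w+g$, where $c_w$ comes from any fixed problem and $g$ is $r$-Lipschitz with $r$-Lipschitz gradient.*

**Proof.** Take $h$ to be the identity. Softening adds at most $6D\varepsilon$ to the Lipschitz constant and changes curvature by $2\varepsilon$. For small $\varepsilon$ this gives the embedding, after dividing by $1-2\varepsilon$ in the first case. ∎

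### 2.4 Sharpness of the logarithm

**Proposition 2.3.** *Let $R(N)=\sup_TR_T^{\rm det}(N)$. If $R(2)<\infty$, there is $\tau\ge0$ such that*
$$\tau\log N\le R(N)\le\tau\log N+2B\quad\text{for all }N\ge2.$$
*Moreover $\tau>0$ unless, for every horizon, some controller stays within $2B+1$ of the offline optimum on every disturbance sequence.*

The proof is in Appendix B.2.

## 3 Proving Theorem 2: Quadratic growth or ties

Section 3.1 defines the defect and shows that it is bounded or linear. Section 3.2 derives logarithmic regret in the first case, and Section 3.3 derives the lower bounds in the second. Fix $\varepsilon\in(0,1]$.

### 3.1 The defect is bounded or linear

A *scenario* consists of an initial state, a finite probability space $(\Omega,P)$, a filtration $\mathcal F_1\subseteq\dots\subseteq\mathcal F_{T+1}$, and $\mathcal F_{t+1}$-measurable disturbances $w_t$. A *policy* $\pi$ is a sequence of $\mathcal F_t$-measurable inputs $u_t\in U$. Policies form a compact subset $\mathcal A$ of a finite-dimensional space, and trajectories depend continuously on them. A *mixture* is a probability measure on $\mathcal A$. Write
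$$F(\pi)=\mathbb E\,J(\pi),\qquad F^\star=\min_\pi F(\pi),\qquad\|y\|_P^2=\mathbb E\sum_t\|y_t\|^2 .$$

**Definition 3 (Defect).** The defect $\Delta_T$ is the supremum, over scenarios of length $T$ and pairs of policies, of
$$F^\star-\tfrac12F(\pi)-\tfrac12F(\pi')+\tfrac\varepsilon4\|y^\pi-y^{\pi'}\|_P^2. \tag{5}$$

**Lemma 3.1.** *One of the following holds.*

- ***Bounded defect:*** *$\Delta_T\le2B$ for all $T$.*
- ***Linear defect:*** *there is $\theta>0$ such that, for all large $T$, some scenario starting at $x_1$ and some pair of policies make (5) at least $\theta T$.*

**Proof.** Suppose that a scenario of length $n$ and a pair of policies give (5) the value $v>2B$. Starting from $x_1$, concatenate $\lfloor T/n\rfloor$ independent copies. Fill the remaining rounds with a block that has a constant disturbance and two identical optimal policies. That block has value zero.

Conditionally on the earlier blocks, any policy acts within a block as a policy for that block, from some initial state. By restarting, its expected cost there is at least the block's optimum minus $B$.

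Next, concatenate the pairs, restarting them in each block. The stage objective $\frac12c_w(z)+\frac12c_w(z')-\frac\varepsilon4\|y-y'\|^2$ is $(G/2+DH)$-Lipschitz in each of $z$ and $z'$. So this loses at most another $B$ per block. The value of (5) is therefore at least $\lfloor T/n\rfloor(v-2B)-2B$. ∎

### 3.2 Bounded defect gives logarithmic regret

Bounded defect gives quadratic growth around an optimal policy, but only in expectation and up to an additive constant. The next lemma turns this into an exponential inequality. Set
$$\eta=\min\Big\{\frac{\varepsilon}{4(G+\ell L)^2},\ \frac1{16B}\Big\},\qquad \Gamma(\pi,\pi')=\exp\Big(\eta\Big[J(\pi)-J(\pi')+\frac\varepsilon4\sum_t\|y_t^\pi-y_t^{\pi'}\|^2\Big]\Big).$$

**Lemma 3.2.** *Suppose the defect is bounded. In any scenario, an optimal policy $\pi^\star$ satisfies $\mathbb E\,\Gamma(\pi^\star,\pi)\le2$ for every policy $\pi$.*

**Proof.** Discard outcomes of probability zero. Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $c_t=c_{w_t}$, and let $(z_t^\star)$ be the trajectory of $\pi^\star$. Define $V_{T+1}=0$ and
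$$V_t(x)=\min\ \mathbb E_t\sum_{s=t}^T\Big[c_s(z_s)-c_s(z_s^\star)-\frac\varepsilon2\|y_s-y_s^\star\|^2\Big],$$
where the minimum is over policies started from $x$ at time $t$. By restarting, $V_t$ is $\ell$-Lipschitz.

On each atom of $\mathcal F_t$, the tail of $\pi^\star$ is optimal for the conditional scenario started at $x_t^\star$. Using this tail as one member of the pair in (5) shows that
$$m_t:=-V_t(x_t^\star)\in[0,4B].$$

Now let $(z_t)$ be the trajectory of $\pi$, and put
$$d_t=\|y_t-y_t^\star\|,\qquad \Psi_t=V_t(x_t)-V_t(x_t^\star),$$
$$\xi_t=c_t(z_t)-c_t(z_t^\star)+\Psi_{t+1},\qquad b_t=m_t-\mathbb E_tm_{t+1}.$$
Then $d_t$ is $\mathcal F_t$-measurable and $|\xi_t|\le(G+\ell L)d_t$. Bellman's inequality for $V_t$ at $z_t$ reads
$$\mathbb E_t\xi_t-\Psi_t\ge\tfrac\varepsilon2d_t^2-b_t. \tag{6}$$
The case $\pi=\pi^\star$ shows that $b_t\ge0$.

Since $\Psi_1=\Psi_{T+1}=0$, we have $J(\pi)-J(\pi^\star)=\sum_t(\xi_t-\Psi_t)$. By (6), it follows that $\Gamma(\pi^\star,\pi)\le e^{\eta Y}e^{\eta A}$, where
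$$Y=\sum_t\Big(\mathbb E_t\xi_t-\xi_t-\frac\varepsilon4d_t^2\Big),\qquad A=\sum_tb_t .$$

By Hoeffding's lemma and the choice of $\eta$,
$$\mathbb E_te^{2\eta(\mathbb E_t\xi_t-\xi_t)}\le e^{2\eta^2(G+\ell L)^2d_t^2}\le e^{\eta\varepsilon d_t^2/2}.$$
Hence $\mathbb Ee^{2\eta Y}\le1$.

For $A$ we use the classical argument of Khasminskii. The variables $b_t$ are nonnegative and $\mathcal F_t$-measurable, and $\mathbb E_t\sum_{s\ge t}b_s=m_t\le4B$. Conditioning successively gives
$$\mathbb EA^j\le j!\,\mathbb E\sum_{t_1\le\dots\le t_j}b_{t_1}\cdots b_{t_j}\le j!\,(4B)^j .$$
Thus $\mathbb Ee^{2\eta A}\le\sum_{j\ge0}(8\eta B)^j\le2$. Cauchy–Schwarz completes the proof. ∎

Duality now gives a randomized learner. To remove the randomness, we make the learner compete with its own samples. This forces its variance to be bounded on every instance.

**Proposition 3.3.** *If the defect is bounded, then*
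$$R_T^{\rm det}(N)\le\frac{\log(4N)}\eta+\frac{2(|\lambda|+G\Lambda\beta)}{\eta\varepsilon}=O_\star(\varepsilon^{-1}\log N+\varepsilon^{-2}).$$

**Proof.** Deterministic learners form a product of copies of $U$ indexed by histories, which is compact. The regret on each instance is continuous on this product. By the finite intersection property, it suffices to meet the bound on an arbitrary finite set $\Omega$ of instances.

Let $\mathcal F_t$ be the learner's information when choosing $u_t$. The benchmarks are then policies $\pi^1,\dots,\pi^N$. Let $\nu_0$ be their uniform mixture. Write $\Gamma_\omega(\mu,\nu)$ for the average of $\Gamma(\pi,\pi')$ on instance $\omega$ over independent draws $\pi\sim\mu$ and $\pi'\sim\nu$.

Fix $\nu$. For each law $P$ on $\Omega$, Lemma 3.2 gives a policy $\pi^\star$ with $\mathbb E_{\omega\sim P}\Gamma_\omega(\pi^\star,\nu)\le2$. By the minimax theorem (Sion, 1958), the set
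$$\mathcal C(\nu)=\{\mu:\Gamma_\omega(\mu,\nu)\le2\text{ for all }\omega\in\Omega\}$$
is nonempty.

Mixtures form a weakly compact convex set, and $\Gamma_\omega$ is bilinear and jointly continuous. So the correspondence $\mu\mapsto\mathcal C(\frac12\mu+\frac12\nu_0)$ has nonempty convex values and a closed graph. It therefore has a fixed point $\mu$ (Glicksberg, 1952). For every $\omega$ and $i$,
$$\Gamma_\omega(\mu,\pi^i)\le4N,\qquad\Gamma_\omega(\mu,\mu)\le4 .$$
Apply Jensen's inequality to both bounds. In the second, the cost terms cancel. With $\operatorname{Var}$ denoting mean squared distance from the mean, we get on every instance
$$\mathbb E_\mu J-J^i\le\frac{\log(4N)}\eta,\qquad\sum_t\operatorname{Var}_\mu(z_t)\le\sum_t\operatorname{Var}_\mu(y_t)\le\frac{2\log4}{\eta\varepsilon}.$$
Lemma A.2 gives a single policy whose cost on every instance is at most $\mathbb E_\mu J+\frac12(\lambda+G\Lambda\beta)\sum_t\operatorname{Var}_\mu(z_t)$. This policy is the required learner. ∎

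### 3.3 Linear defect gives exact ties

**Proposition 3.4.** *If the defect is linear, then $\mathcal P^\varepsilon$ satisfies:*

- *(i) $M_T\ge\theta T$ for all large $T$;*
- *(ii) $R^{\rm rand}_T(N)=\Omega(\sqrt{T\log N})$ for $T\ge C\log N$, for some constant $C$.*

**Proof.** Take the scenario and the pair $\pi,\pi'$ from Lemma 3.1.

*Deterministic learners.* Draw the scenario, let the benchmarks play $\pi$ and $\pi'$, and set $\zeta_t$ equal to the learner's output $\hat y_t$. By induction on $t$, the learner's inputs form a policy, so its expected cost is at least $F^\star$. Hence
$$\mathbb E\Big[J-\frac{J^1+J^2}2\Big]\ge F^\star-\frac{F(\pi)+F(\pi')}2+\frac\varepsilon2\Big(\|y^\pi-\hat y\|_P^2+\|y^{\pi'}-\hat y\|_P^2\Big).$$
The last term is at least $\frac\varepsilon4\|y^\pi-y^{\pi'}\|_P^2$, which proves (i).

*Creating a tie.* Against a randomized learner, $\zeta_t$ cannot depend on $\hat y_t$. Instead, let $\zeta$ range over processes with $\mathcal F_t$-measurable $\zeta_t$ and $\|\zeta_t\|\le D$, and put
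$$F_\zeta(\pi)=F(\pi)-\varepsilon\|y^\pi-\zeta\|_P^2 .$$
The function $\mathbb E_\mu F_\zeta$ is continuous, linear in $\mu$ and concave in $\zeta$, on compact convex sets. So it has a saddle point $(\mu^\circ,\zeta^\circ)$. For any mixture $\mu$,
$$\max_\zeta\mathbb E_\mu F_\zeta=\mathbb E_\mu F-\varepsilon\operatorname{Var}(\mu),\qquad\operatorname{Var}(\mu):=\mathbb E_\mu\|y-\mathbb E_\mu y\|_P^2 .$$
For the uniform mixture of $\pi$ and $\pi'$, this is at most $F^\star-\theta T$. The mixture $\mu^\circ$ minimizes it, and $\mathbb E_{\mu^\circ}F\ge F^\star$. Therefore $\varepsilon\operatorname{Var}(\mu^\circ)\ge\theta T$.

The mixture $\mu^\circ$ is supported on minimizers of $F_{\zeta^\circ}$. Two independent draws from it have mean squared distance $2\operatorname{Var}(\mu^\circ)$. So there are *exact* minimizers $\pi^1,\pi^2$ of $F_{\zeta^\circ}$ whose output differences $\delta_t=y_t^{\pi^1}-y_t^{\pi^2}$ satisfy
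$$\varepsilon\,\mathbb E\sum_t\|\delta_t\|^2\ge2\theta T. \tag{7}$$

*Two benchmarks.* Let the benchmarks play $\pi^1$ and $\pi^2$. Draw independent uniform signs $s_t$ and set $\zeta_t=\zeta_t^\circ+\frac12s_t\delta_t$, which has norm at most $2D$. The stage cost is
$$c_{w_t}(z)-\varepsilon\|y-\zeta^\circ_t\|^2+\varepsilon s_t\langle\delta_t,y-\zeta_t^\circ\rangle-\tfrac\varepsilon4\|\delta_t\|^2 .$$
For every participant, the third term has mean zero and the fourth is the same. Conditionally on the signs and on its random seed, the learner's inputs form a policy. Its expected cost is thus at least that of either benchmark, and its expected regret is at least $\frac12\mathbb E|J^1-J^2|$.

Conditionally on the scenario's outcome, $J^1-J^2$ is a constant plus the symmetric variable $\varepsilon\sum_ts_t\|\delta_t\|^2$. Khintchine's inequality, Cauchy–Schwarz and (7) give
$$\tfrac12\mathbb E|J^1-J^2|\ge\frac\varepsilon{2\sqrt2}\,\mathbb E\Big(\sum_t\|\delta_t\|^4\Big)^{1/2}\ge\frac{\varepsilon}{2\sqrt{2T}}\,\mathbb E\sum_t\|\delta_t\|^2\ge\theta\sqrt{T/2}.$$

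*Many benchmarks.* Split the horizon into $j=\lfloor\log_2N\rfloor$ blocks of length at least $\lfloor T/j\rfloor$, and use an independent copy of the construction in each. Include one benchmark for each of the $2^j$ ways to choose one of the two policies in every block, restarted at the block boundaries.

In each block, restarting adds at most $B$ to a benchmark's cost. The learner gains at most $B$ from entering the block at a state other than $x_1$. So the expected regret is at least
$$j\Big(\theta\sqrt{\lfloor T/j\rfloor/2}-2B\Big),$$
which proves (ii). ∎

### 3.4 Completing the proof

Part (a) follows from Theorem 3 with $\varepsilon=0$ and from Lemma 2.1.

For (b), a certificate for $\mathcal P^\varepsilon$ bounds its value $M_T$. By Proposition 3.4(i) and Lemma 3.1, the defect is bounded. Proposition 3.3 then applies.

For (c), if $\mathcal P$ has no certificate, then $R_T^{\rm det}(2)$ is unbounded by (a). By Proposition 3.3 and Lemma 3.1, the defect is linear. Proposition 3.4(ii) then applies.

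For (d), we use the algorithm of Geulen et al. (2010). For losses in $[0,1]$ fixed in advance, its expected regret and its expected number of switches are both $O(\sqrt{T\log N})$. Run it on the benchmarks' stage costs, which lie in an interval of length $2GD$ in each round, and follow the selected benchmark. Each switch costs at most $B$. ∎

## 4 Locating the threshold

The critical radius behaves like a radius of curvature for the set of output trajectories. The results of this section are proved in Appendix C.

**Proposition 4.1.** *The critical radius satisfies*
$$r_c\ge\frac1{H\Lambda\beta+\beta_h}-D .$$
*In particular, $r_c=\infty$ if $h$ and all the maps $f_w$ are affine. Conversely, $r_c<\infty$ if the set of equilibrium outputs $\{h(x,u):f_w(x,u)=x\}$ is nonconvex for some $w$.*

In the next example the threshold can be computed exactly. Slower contraction and larger disturbances both reduce it.

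**Proposition 4.2.** *Let $x_{t+1}=\gamma x_t+u_t^2+w_t$, with $\gamma\in[0,1)$, $|u_t|\le1$ and $|w_t|\le\sigma$. Take $X=[-\frac\sigma{1-\gamma},\frac{1+\sigma}{1-\gamma}]$ and $h(z)=z$. Then*
$$r_c=\max\Big\{0,\ \frac{1-\gamma}2-\frac\sigma{1-\gamma}\Big\}.$$

Parametric policy classes can be handled by covering. This gives a nonlinear counterpart of the main theorem of Foster and Simchowitz, with every benchmark evaluated on the true system.

**Corollary 4.3.** *Let $x_{t+1}=g(x_t,u_t)+w_t$ with $x_1=0$, where $g$ is $C^2$ and $g(0,0)=0$. Let the cost be a positive definite quadratic form in $(x,u)\in\mathbb R^{d_x}\times\mathbb R^{d_u}$. Let $\mathcal K_0$ be a nonempty set of gains of norm at most $\kappa$ that are $(\kappa,\gamma)$-strongly stable for the linearization of $g$, with $\gamma<1$. There is $\sigma>0$ such that, whenever $\|w_t\|\le\sigma$, a deterministic controller has regret $O(d_xd_u\log T)$ against all policies $u=-Kx$ with $K\in\mathcal K_0$.*

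Here strong stability means that the closed-loop matrix is similar to a matrix of norm at most $\gamma$, through a change of basis with condition number at most $\kappa$.

## 5 Conclusion

For known, incrementally stabilizable systems, one dissipation inequality separates logarithmic regret from $\sqrt T$ regret, and also decides whether randomization is needed.

Three questions remain. We have not determined the possible rates at $r=r_c$. Our general construction of a certificate is dynamic programming on $X^3$, so high-dimensional systems will need tractable sufficient conditions. Finally, we do not know whether the same threshold governs unknown dynamics or bandit feedback.

## Appendix A: Basic technical results

**Lemma A.1 (Following an approximate trajectory).** *Suppose $\bar z_t\in Z$ is revealed before $u_t$ is chosen, and $\bar x_1=x_1$. Let $e_t=\|\bar x_{t+1}-f_{w_t}(\bar z_t)\|$. Then some causal controller achieves*
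$$\sum_{t\le T}\|z_t-\bar z_t\|\le\Lambda\sum_{t<T}e_t .$$

**Proof.** For each $s$, let $(z_t^{(s)})_{t\ge s}$ be the trajectory that has $z_s^{(s)}=\bar z_s$ and follows $z^{(s+1)}$ from time $s+1$ onward. At time $t$, these points can be computed in the order $s=t,t-1,\dots,1$. Play $z^{(1)}$.

Assumption 2 gives $\sum_{t>s}\|z_t^{(s)}-z_t^{(s+1)}\|\le\Lambda e_s$. Now sum over $s$, using $z_t^{(1)}-\bar z_t=\sum_{s<t}(z_t^{(s)}-z_t^{(s+1)})$. ∎

**Lemma A.2 (Averaging).** *For any mixture $\mu$ there is a policy $\hat\pi$ such that, on every outcome,*
$$J(\hat\pi)\le\mathbb E_\mu J+\tfrac12(\lambda+G\Lambda\beta)\sum_t\operatorname{Var}_\mu(z_t).$$

**Proof.** The mean $\bar z_t=\mathbb E_\mu z_t$ lies in $Z$ and is $\mathcal F_t$-measurable. Taylor's formula gives $e_t\le\frac\beta2\operatorname{Var}_\mu(z_t)$. Jensen's inequality for $c_{w_t}+\frac\lambda2\|\cdot\|^2$ gives
$$c_{w_t}(\bar z_t)\le\mathbb E_\mu c_{w_t}(z_t)+\tfrac\lambda2\operatorname{Var}_\mu(z_t).$$
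Apply Lemma A.1 and the Lipschitz bound on the costs. ∎

## Appendix B: Proofs from Section 2

### B.1 Proof of Lemma 2.1

If a certificate exists, summing (2) gives $M_T\le\max S-\min S$. It remains to show that $M_T$ is linear unless a suitable certificate exists.

*Case 1: $M_n>2B$ for some $n$.* Choose $v\in(2B,M_n)$ and fix a deterministic learner. Divide time into blocks of length $n$. In each block, the adversary simulates two virtual benchmarks from $x_1$ and lets the real benchmarks follow them.

Given the earlier blocks, the learner's response, restarted from $x_1$, is a deterministic learner for the virtual game. Some virtual instance makes this learner's cost exceed the average cost of the virtual benchmarks by $v$. Each real cost is within $B$ of its virtual counterpart, so the block contributes at least $v-2B$. The leftover rounds contribute at least $-2GDn$. Hence $M_T=\Omega(T)$, and (ii) holds.

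*Case 2: $M_n\le2B$ for all $n$.* Define the operator
$$(\mathcal TS)(x,x^1,x^2)=\sup_{u^1,u^2}\inf_u\sup_w\Big\{c_w(z)-\tfrac12c_w(z^1)-\tfrac12c_w(z^2)+S\big(f_w(z),f_w(z^1),f_w(z^2)\big)\Big\}.$$
It is monotone and commutes with adding constants, so it is nonexpansive in the supremum norm.

By backward induction, $v_n=\mathcal T^n0$ is the value of the $n$-round game from arbitrary initial states. Define also $S_0=0$ and $S_{n+1}=\max\{0,\mathcal TS_n\}$. Then $S_n$ is the value when the adversary may stop the game early.

Both $v_n$ and $S_n$ are $G\Lambda$-Lipschitz in each argument. If the learner's initial state changes, it restarts its old strategy. If a benchmark's initial state changes, the learner simulates a copy from the old state that follows the real benchmark, and gives the copy's inputs to its old strategy.

At the initial states $(x_1,x_1,x_1)$ we have $v_n=M_n\in[0,2B]$. The lower bound holds because the adversary can fix the disturbances and let both benchmarks play optimal inputs. Hence $b=\sup_n\|v_n\|_\infty$ is finite.

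By induction, $S_n\le S_{n+1}$ and $S_n\le v_n+b\le2b$. The functions $S_n$ are uniformly Lipschitz on a compact set, so they converge uniformly to some $S$ with the same Lipschitz bounds. Passing to the limit gives $\mathcal TS\le S$. The supremum over $w$ is Lipschitz in $u$, so the infimum over $u$ is attained. Any choice of minimizer defines $\mathsf{mid}$, and (i) holds. ∎

### B.2 Proof of Proposition 2.3

Combining benchmarks first within groups and then across groups gives $R(NN')\le R(N)+R(N')$. Since $R$ is nondecreasing, $R(N')\le\lceil\log N'/\log N\rceil R(N)$. So $R(N)/\log N$ converges to its infimum $\tau$, which gives the lower bound.

For the upper bound, repeat the block construction of Appendix B.1 with $j$ blocks and $N$ virtual benchmarks. Use $N^j$ real benchmarks, one for each way to choose a virtual benchmark in every block. This gives $R(N^j)\ge j(R(N)-2B)$. Divide by $j$ and let $j\to\infty$.

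If $\tau=0$, then $R(N)\le2B$ for all $N$. Taking the benchmarks to be a fixed, sufficiently fine net of $U^T$ gives a controller within $2B+1$ of the offline optimum. ∎

### B.3 Lower bounds for policies known in advance

For each horizon, each lower bound in Theorem 1 is witnessed by a finite set $\Omega$ of instances. For randomized learners this holds by construction. For deterministic learners it follows from the compactness argument in Proposition 3.3.

Modify these instances in two ways. First, let each benchmark play a fixed input in round 1 and then follow its original trajectory. This costs it at most $B$. Second, move each target $a_t$ slightly within the ball of radius $r>0$. Since $\Omega$ is finite, the new target can be made a one-to-one function of the information originally available when $u_{t+1}$ is chosen.

Each benchmark's input is now a function of past targets, so the benchmarks are $N$ fixed causal policies. A learner that competes with these policies can be simulated on $\Omega$, with regret at most $B+1$ larger if the targets move little enough. So the lower bounds hold for a known class of $N$ policies, which may depend on $T$.

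## Appendix C: Proofs from Section 4

### C.1 Proof of Proposition 4.1

With $\bar y=\frac12(y^1+y^2)$,
$$\|y-a\|^2-\tfrac12\|y^1-a\|^2-\tfrac12\|y^2-a\|^2=\langle y-\bar y,\ y+\bar y-2a\rangle-\tfrac14\|y^1-y^2\|^2. \tag{8}$$

*Lower bound.* Apply Lemma A.1 to $\bar z_t=\frac12(z_t^1+z_t^2)$. Taylor's formula gives $e_t\le\frac\beta8\|z_t^1-z_t^2\|^2$ and $\|h(\bar z_t)-\bar y_t\|\le\frac{\beta_h}8\|z_t^1-z_t^2\|^2$. Therefore
$$\sum_t\|y_t-\bar y_t\|\le\frac{H\Lambda\beta+\beta_h}8\sum_t\|y_t^1-y_t^2\|^2 .$$
The inner product in (8) is at most $2(r+D)\|y-\bar y\|$. So $M_T\le0$ whenever $(r+D)(H\Lambda\beta+\beta_h)\le1$, and Lemma 2.1 gives a certificate.

*Upper bound.* The set of equilibrium outputs is closed. If it is nonconvex, it contains points $y^1,y^2$ but not their midpoint $\bar y$. Put
$$e=\min_{z\in Z,\ u'\in U}\Big\{\|h(z)-\bar y\|+\|h(f_w(z),u')-\bar y\|\Big\}.$$
If $e=0$, injectivity of $h$ would make $\bar y$ an equilibrium output. So $e>0$.

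Suppose $r>D$ and a certificate exists. Hold the two benchmarks at these equilibria, with constant disturbance $w$, and run $\mathsf{mid}$. Choose $a_t$ of norm $r$ in the direction opposite to $y_t-\bar y$. Then (8) is at least $2(r-D)\|y_t-\bar y\|-\frac14\|y^1-y^2\|^2$.

Any two consecutive rounds contribute at least $2(r-D)e-\frac12\|y^1-y^2\|^2$, while (2) keeps the sum over all rounds bounded above. Hence $r_c\le D+\|y^1-y^2\|^2/(4e)$. ∎

### C.2 Proof of Proposition 4.2

Put $b=r+\sigma/(1-\gamma)$. For fixed disturbances and targets, regard $J$ as a function of $u_{1:T}$. Writing $a_t^x$ for the state coordinate of the target,
$$\nabla^2J\succeq2I+2\sum_t(x_t-a_t^x)\nabla^2x_t .$$
Here $x_t-a_t^x\ge-b$, each $\nabla^2x_t$ is positive semidefinite, and $\sum_t\nabla^2x_t\preceq\frac2{1-\gamma}I$. So $J$ is convex when $b\le(1-\gamma)/2$. Averaging the benchmarks' inputs then gives $M_T\le0$, and a certificate exists.

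Now let $b>(1-\gamma)/2$. Consider the deterministic scenario with initial state $-\sigma/(1-\gamma)$, disturbances $w_t=-\sigma$ and targets $a_t=(r,0)$. With $s_t=x_t+\sigma/(1-\gamma)$, we have $s_1=0$ and $s_{t+1}=\gamma s_t+u_t^2$. The stage cost is $(s_t-b)^2+u_t^2$.

A small constant input $u\ne0$ has limiting stage cost $(u^2/(1-\gamma)-b)^2+u^2<b^2$. On the other hand, every input sequence satisfies
$$J\ge b^2T-\frac{2b}{1-\gamma}\sum_tu_t^2 .$$
So an optimal sequence $u^\star$ has $\sum_t(u_t^\star)^2=\Omega(T)$. The sequence $-u^\star$ is also optimal, so the defect is linear for every $\varepsilon$.

By Proposition 3.4(i) and (4), no $\mathcal P_{r'}$ with $r'>r$ has a certificate. Thus $r_c\le r$. The two cases together give the formula. ∎

### C.3 Proof of Corollary 4.3

For each $K\in\mathcal K_0$, strong stability gives a Euclidean norm, equivalent to the standard one within a factor $\kappa$, in which the linearized closed loop contracts by $\gamma$. Since $g$ is $C^2$, the map $x\mapsto g(x,-Kx)$ contracts by $(1+\gamma)/2$ in that norm, on a ball whose radius does not depend on $K$.

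For small $\sigma$, all closed-loop states are therefore $O(\sigma)$, and are Lipschitz in $K$ uniformly in $t$. Replacing $\mathcal K_0$ by a $(1/T)$-net in operator norm costs $O(1)$. The net can be chosen with $N\le(1+2\kappa T)^{d_xd_u}$ elements.

Fix $K_0\in\mathcal K_0$ and write $u=-K_0x+u'$. Let $u'$ range over a ball $U$ of radius $O(\sigma)$ that contains the inputs of all benchmarks. Let $X$ be an invariant ball of radius $O(\sigma)$ in the norm associated with $K_0$.

In the coordinates $(x,u')$, with $h$ the identity, Assumptions 1 and 2 hold with $k$ copying the input. As $\sigma\to0$, the constants $\Lambda$, $L$ and $\beta$ stay bounded, $G=O(\sigma)$, and $\lambda=-\alpha$ for a fixed $\alpha>0$.

Choose $\sigma$ so that $G\Lambda\beta\le\alpha/2$. Lemma A.2, applied to the uniform mixture of any two policies, gives
$$F^\star\le\tfrac12F(\pi)+\tfrac12F(\pi')-\tfrac\alpha{16}\|z^\pi-z^{\pi'}\|_P^2 .$$
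So the defect vanishes for $\varepsilon=\min\{1,\alpha/4\}$. Proposition 3.3 gives regret $O(\log N)=O(d_xd_u\log T)$. ∎
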